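\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\sd}{\operatorname{SD}}
\newcommand{\median}{\operatorname{median}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A counting proof of Huber's bound for Monte Carlo
approximation schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Suppose that independent copies of a random variable with unknown mean $\mu$
can be drawn, and that its standard deviation is known to be at most $c\mu$.
Huber showed in 2014 that, to leading order,
$6.96(c/\epsilon)^2\ln(\delta^{-1})$ draws are enough to estimate $\mu$ within
relative error $\epsilon$ with probability at least $1-\delta$.  This note
gives a short proof of that theorem, including its exact sample count.  The
estimate multiplies block averages by fixed, evenly spaced numbers and returns
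the median.  The analysis counts the multipliers that would carry an average
out of the target interval.  It uses no optimization and no auxiliary
randomness, allows samples of either sign, and covers every
$\epsilon \in (0,1)$.
\end{abstract}

\section{Introduction}

Many Monte Carlo algorithms, including those for volumes, permanents and
partition functions, end with the same task.  They produce independent,
identically distributed (iid) random variables $X_1,X_2,\ldots$ whose mean
$\mu$ is the desired answer, together with a constant $c>0$ such that
$\sd(X_i) \leq c\mu$.  The samples must then be combined into an
{\em $(\epsilon,\delta)$-randomized approximation scheme}
($(\epsilon,\delta)$-ras), meaning an estimate $\hat\mu$ with
\begin{equation}
\prob(|\hat\mu - \mu| > \epsilon\mu) \leq \delta .
\end{equation}

The classical median of means does this with about
$19.35(c/\epsilon)^2\ln(\delta^{-1})$ samples.
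Huber~\cite[Theorem~1]{huber2014} lowered the constant to
$2/\ln(4/3) \leq 6.96$.  Precisely, for $\epsilon \in (0,1/3)$ and
$\delta \in (0,1)$ he gave an $(\epsilon,\delta)$-ras using
\begin{equation}
\label{EQN:t}
t = \left\lceil \left(\frac{c}{\epsilon}\right)^2 f(\epsilon) \right\rceil
    \left(2\left\lceil \frac{\ln(2\delta^{-1})}{\ln(4/3)} \right\rceil
    + 1\right)
\end{equation}
samples, where
$f(\epsilon) = (1+\epsilon)/[(1-\epsilon)^2(1+\epsilon-\epsilon^2)]$.  His
estimate multiplies each block average by an independent uniform random
variable.  Its analysis takes seven auxiliary lemmas, which reduce the problem
to two-point distributions and then treat a separate minimization problem for
each tail.

Later work of Huber~\cite{huber2017,huber2019} reached the optimal constant
$2$ by adapting Catoni's $M$-estimator~\cite{catoni2012}.  (For the related
problem of additive error, see~\cite{leev2020,vanparysz2026}.)  The estimate
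in~\cite{huber2017} runs a median of means first and a Catoni-type correction
second.  The single stage argument in~\cite{huber2019} is more direct.  It
places an influence function between two logarithms, takes a root of the
resulting equation as the estimate, and tunes a scale parameter to balance
two Chernoff bounds.  It assumes $X_i \geq 0$, which makes the equation
monotone.

This note does not compete with the constant $2$.  It shows that the
count~\eqref{EQN:t} needs neither extremal distributions nor $M$-estimators,
and follows from two lemmas of a few lines each.

\begin{theorem}
\label{THM:main}
Let $X_1,X_2,\ldots$ be iid real random variables with mean $\mu$ and
$\sd(X_i) \leq c\mu$, where $c>0$.  Given $\epsilon,\delta \in (0,1)$, put
\begin{equation}
m = \left\lceil \left(\frac{c}{\epsilon}\right)^2 (1+\epsilon)^2
    \right\rceil, \qquad
k = \left\lceil \frac{\ln(2\delta^{-1})}{\ln(4/3)} \right\rceil .
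\end{equation}
Split the first $m(2k-1)$ samples into consecutive blocks of size $m$, with
averages $S_1,\ldots,S_{2k-1}$.  Then
\begin{equation}
\label{EQN:estimate}
\hat\mu = \median\{r_1S_1,\ldots,r_{2k-1}S_{2k-1}\}, \qquad
r_i = 1 - \epsilon + \frac{i\epsilon}{k},
\end{equation}
is an $(\epsilon,\delta)$-ras for $\mu$.
\end{theorem}

Since $f(\epsilon) \geq (1-\epsilon)^{-2} \geq (1+\epsilon)^2$, we have
$m(2k-1) < t$.  So Theorem~\ref{THM:main} contains Huber's theorem for all
values of the parameters, and its estimate is a deterministic function of the
samples.

\section{Estimating $\mu$}

The hypothesis $\sd(X_i) \leq c\mu$ forces $\mu \geq 0$.  If $\mu = 0$, then
the samples and $\hat\mu$ are almost surely $0$ and there is nothing to prove.
Assume from now on that $\mu > 0$.

\subsection{Median of means}

Boosting confidence with a median goes back to~\cite{nemirovskyy1983}
and~\cite{jerrumvv1986}.  A median of $2k-1$ values is too large only when at
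least $k$ of the values are too large, and similarly for too small.  To make
this unlikely it is not necessary for every value to be reliable.  A bound on
the {\em sum} of the failure probabilities is enough.  The following is a
special case of Hoeffding's inequality~\cite[Theorem~1]{hoeffding1963}, and
the proof is his.

\begin{lemma}
\label{LEM:median}
If $2k-1$ independent events have probabilities $p_1,\ldots,p_{2k-1}$ with sum
at most $k/2$, then the number $N$ of them that occur satisfies
$\prob(N \geq k) \leq (3/4)^k$.
\end{lemma}

\begin{proof}
Put $p_{2k} = 0$.  Markov's inequality, independence, and the inequality of
arithmetic and geometric means give
\[
3^k\,\prob(N \geq k) \leq \mean[3^N] = \prod_{i=1}^{2k}(1+2p_i)
 \leq \Bigl(1 + \frac{1}{k}\sum_{i=1}^{2k} p_i\Bigr)^{2k}
 \leq \Bigl(\frac{9}{4}\Bigr)^{k}. \qedhere
\]
\end{proof}

\subsection{The evenly spaced estimate}

The idea of scaling block averages by factors in $[1-\epsilon,1+\epsilon]$, so
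as to bring each tail down to $1/4$, is from~\cite{huber2014}.  The
estimate~\eqref{EQN:estimate} replaces the random factors used there by a grid
with spacing $\epsilon/k$.

To see what the grid does, suppose an average overshoots $\mu$ by $x\mu$.  Only
the multipliers within about $x$ of the top of the grid carry it past
$(1+\epsilon)\mu$, and there are about $kx/\epsilon$ of those.  The number of
bad multipliers is therefore at most {\em linear} in the overshoot, and only
the mean overshoot needs to be bounded.  The precise statement, proved in
Section~\ref{SEC:proof}, is as follows.

\begin{lemma}
\label{LEM:count}
Let $\epsilon \in (0,1)$, let $k$ be a positive integer, and let $r_i$ be as
in~\eqref{EQN:estimate}.  If $\mean[S] = \mu > 0$ and
$\sd(S) \leq \epsilon\mu/(1+\epsilon)$, then
\begin{equation}
\label{EQN:sums}
\sum_{i=1}^{2k-1} \prob\bigl(r_iS < (1-\epsilon)\mu\bigr) \leq \frac{k}{2},
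\qquad
\sum_{i=1}^{2k-1} \prob\bigl(r_iS > (1+\epsilon)\mu\bigr) \leq \frac{k}{2}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{THM:main}]
The $S_i$ are iid with mean $\mu$ and standard deviation at most
$c\mu/\sqrt{m} \leq \epsilon\mu/(1+\epsilon)$.  So the events
$\{r_iS_i < (1-\epsilon)\mu\}$ are independent, and by Lemma~\ref{LEM:count}
their probabilities sum to at most $k/2$.  If $\hat\mu < (1-\epsilon)\mu$, then
at least $k$ of them occur, which has probability at most $(3/4)^k$ by
Lemma~\ref{LEM:median}.  The events $\{r_iS_i > (1+\epsilon)\mu\}$ give the
same bound for $\hat\mu > (1+\epsilon)\mu$.  Finally,
$2(3/4)^k \leq \delta$ by the choice of $k$.
\end{proof}

\section{Proof of Lemma~\ref{LEM:count}}
\label{SEC:proof}

Write $z^+ = \max(z,0)$ and $z^- = \max(-z,0)$.

\begin{proof}
The rescaled error $Z = k(1+\epsilon)(S-\mu)/(\epsilon\mu)$ has mean $0$ and
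standard deviation at most $k$, so
\begin{equation}
\label{EQN:half}
\mean[Z^-] = \mean[Z^+] = \tfrac12\,\mean|Z| \leq \tfrac12\sd(Z) \leq k/2.
\end{equation}
In each event of~\eqref{EQN:sums}, subtract $r_i\mu$ from both sides and use
$0 < r_i \leq 1+\epsilon$:
\begin{equation}
\label{EQN:implications}
\begin{alignedat}{2}
r_iS < (1-\epsilon)\mu
 &\iff r_i(S-\mu) < -i\epsilon\mu/k &&\implies Z^- > i, \\
r_iS > (1+\epsilon)\mu
 &\iff r_i(S-\mu) > (2k-i)\epsilon\mu/k &&\implies Z^+ > 2k-i.
\end{alignedat}
\end{equation}
Both $i$ and $2k-i$ run through distinct positive integers.  Hence the first
event occurs for at most $Z^-$ indices $i$, and the second for at most $Z^+$.
The sums in~\eqref{EQN:sums} are the expected numbers of such indices,
so~\eqref{EQN:half} completes the proof.
\end{proof}

\paragraph{Remark.}
Although it is not needed above, the same calculation also handles the
randomized estimate of~\cite{huber2014}.  Take $k=1$, and replace the index $i$
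by a variable $U$ that is uniform on $[0,2]$ and independent of $S$.  The
multiplier $R = 1-\epsilon+\epsilon U$ is then uniform on
$[1-\epsilon,1+\epsilon]$.  The implications~\eqref{EQN:implications} remain
true with weak inequalities, so conditioning on $S$ gives
\begin{align*}
\prob\bigl(RS \leq (1-\epsilon)\mu\bigr)
  &\leq \prob(U \leq Z^-) \leq \mean[Z^-]/2 \leq 1/4, \\
\prob\bigl(RS \geq (1+\epsilon)\mu\bigr)
  &\leq \prob(2-U \leq Z^+) \leq \mean[Z^+]/2 \leq 1/4.
\end{align*}
This is the main lemma of that paper~\cite[Lemma~3]{huber2014}, with
$(1+\epsilon)^2$ in place of $f(\epsilon)$.

The middle inequality in each of these lines is the randomized Markov
inequality of Ramdas and Manole~\cite[Theorem~1.2]{ramdasm2023}, which is
equivalent to Huber's smoothed Markov inequality~\cite{huber2018}.  The
counting step in Lemma~\ref{LEM:count} is its discrete form.
Inequality~\eqref{EQN:half} is also classical, being a special case of a bound
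of Scarf~\cite{scarf1958}.  What this note adds is the observation that these
two facts do all the work of the extremal analysis in~\cite{huber2014}, and
that the multipliers can then be fixed in advance.

\section{Summary}

When block averages have standard deviation at most
$\epsilon\mu/(1+\epsilon)$ and are scaled by $2k-1$ evenly spaced multipliers,
the expected number that miss the target interval on a given side is at most
$k/2$.  The reason is that a centered random variable has half of its mean
absolute value on each side of zero.  The median then fails with probability
at most $2(3/4)^k$, which gives an $(\epsilon,\delta)$-ras with fewer than the
$t$ samples of~\eqref{EQN:t}.

\end{document}
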